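\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tri}{\operatorname{tri}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Similarity-Free Step Sizes in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best step size for FedAvg and FedProx depends on how similar the workers' data are, which is rarely known. Beikmohammadi, Khirirat and Magn\'usson proved that schedules which ignore the similarity still converge, with guarantees no faster than $\mathcal{O}(1/\sqrt K)$ after $K$ rounds. We determine how far such schedules can be improved. Let $B$ be the gradient dissimilarity and $\epsilon$ the target for the squared gradient norm. With exact gradients and small $\epsilon$, a tuned step size needs $\Theta(B/\epsilon)$ rounds. We show that giving up tuning squares this number. A single schedule achieves $\mathcal{O}(B^2/\epsilon^2)$ for all $B$ and $\epsilon$, and every schedule with a polynomial guarantee needs that many rounds, up to a logarithm, for every $B$. This includes identical workers. When the horizon $K$ is known, the fixed step size $c/\sqrt K$ loses a factor $\Theta(\sqrt K)$ against tuning, and no non-increasing schedule does better. An increasing schedule loses only $\Theta(\log K)$, which is optimal. The hard problems have two workers, at most three variables, and no noise.
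\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning, workers improve a shared model on their own data and a server averages what they return. The two standard methods differ in the local work. FedAvg \cite{mcmahan} takes several gradient steps, and FedProx \cite{fedprox} takes a proximal step. If the local objectives differ, local work biases the average, and the bias grows with the step size.

Classical analyses control this bias by shrinking the step size according to a data similarity parameter \cite{fedprox,scaffold}. Beikmohammadi, Khirirat and Magn\'usson \cite{bkm} objected that the parameter is unavailable to the user. They analyzed fixed, diminishing and step-decay schedules that do not involve it. On smooth non-convex problems, they obtained the rate $\mathcal{O}(1/\sqrt K)$ for the fixed step size $c/\sqrt K$, and $\mathcal{O}(1/K^{1-\nu})$ for $c/(k+1)^\nu$ with $\nu\in(1/2,1)$. Their step-decay result additionally assumes that the objective stays bounded along the run.

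When gradient noise dominates, the rate $1/\sqrt K$ is optimal for statistical reasons \cite{arjevani}. However, the rates in \cite{bkm} stay the same when the noise vanishes, whereas a tuned step size then attains $1/K$ under the similarity condition of \cite{fedprox}. The gap could come from the analysis, from the three schedules considered, or from the decision to ignore similarity. We prove that ignoring similarity has an unavoidable cost, and we compute it.

\subsection{Contributions}
\noindent Let $B\ge1$ be the dissimilarity parameter of \cite{fedprox}, and let $M=L\Delta/\epsilon$, where $L$ is the smoothness constant and $\Delta$ bounds the initial objective gap. We first prove three lower bounds for arbitrary step size schedules, monotone or not. Together with matching upper bounds, they give the following results for both FedAvg and FedProx (see Table~\ref{tab}).
\begin{itemize}
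\item \emph{The complexity is squared.} For $M\ge B$, a tuned step size needs $\Theta(BM)$ rounds. One universal schedule needs $\mathcal{O}(B^2M^2)$ rounds. Any schedule whose complexity is polynomial in $B$ and $M$ needs $\Omega(B^2M^2/\log(BM))$ rounds for every $B$, including $B=1$.
\item \emph{Beating $1/\sqrt K$ has an exponential cost.} A schedule that solves all problems with identical workers in $N_1\ll M^2$ rounds is slower than tuning by a factor $\exp(\Omega(M^2/N_1))$ as soon as $B\gtrsim N_1/M$. The endpoint $\nu=1/2$ in \cite{bkm} is a sharp threshold: for $\nu<1/2$ the complexity contains the factor $\exp(\Theta(B^{1/\nu-2}))$.
\item \emph{With a known horizon, warm-up beats decay.} The fixed step size of \cite{bkm} is optimal among all non-increasing schedules, and loses a factor $\Theta(\sqrt K)$ against tuning. Step decay run backwards loses only $\Theta(\log K)$, and no schedule loses less.
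\end{itemize}

\subsection{Notations}
\noindent We write $\|\cdot\|$ for the Euclidean norm, $f^{\inf}$ for the infimum of $f$, and $\mathbf{prox}_{\beta f}(x)$ for the minimizer of $f(y)+\|y-x\|^2/(2\beta)$ over $y$. For a positive sequence $\gamma=(\gamma_k)_{k\ge0}$, let
\[
\Gamma_K=\sum_{k<K}\gamma_k,\quad A_K=\sum_{k<K}\gamma_k^2,\quad
\Gamma_K(\theta)=\!\!\sum_{k<K:\,\gamma_k\le\theta}\!\!\gamma_k .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line. The constants $c_\gamma,C_\gamma$ may also depend on $\gamma$.

\section{Prior Works}
\noindent Three lines of research bear on our question. We describe each and indicate which ideas we borrow.

\subsection{Guarantees with and without Data Similarity}
\noindent The analyses in \cite{fedprox,scaffold} use step sizes that depend on $B$. Yuan and Li \cite{yuan} remove this dependence for FedProx on Lipschitz losses. Other works, including \cite{bkm}, replace gradient similarity by
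\[
\Delta^{\inf}=f^{\inf}-\frac1n\sum_{i=1}^n f_i^{\inf},
\]
following the treatment of stochastic gradient descent in \cite{khaled}. The sharpest bounds of this kind that we know for FedAvg are in \cite{huang,wang}. With exact gradients and full participation, \cite[Theorem 2]{wang} gives the rate $K^{-2/3}$, with a constant that depends on $\Delta^{\inf}$. This is consistent with our results, because $B$ does not control $\Delta^{\inf}$. Indeed, $\Delta^{\inf}$ is exponentially large in the problems behind our exponential bounds. The cost of not knowing $\Delta^{\inf}$ is the subject of Proposition~\ref{prop:inf}.

\subsection{Lower Bounds for Local Updates}
\noindent Lower bounds for FedAvg on convex problems appear in \cite{scaffold,woodworth,glasgow,patel}. They fix a heterogeneity level and bound the performance of the best step size for that level. We ask instead how one schedule performs across all levels. The bias of local updates on quadratics, which drives our constructions, is well known \cite{scaffold,charles}. Long linear slopes are a standard way to slow down gradient methods, see e.g.\ \cite{drori}.

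\subsection{Step Size Schedules without Tuning}
\noindent The closest work is by Yang, Li, Fatkhullin and He \cite{yang}. They show that gradient descent with step sizes $\eta/\sqrt{k+1}$ suffers a factor exponential in $\eta^2L^2$ when $L$ is unknown. Their iterates first grow on a quadratic and then land on a long flat slope, and we borrow this two-phase outline. Their growth is caused by steps larger than $2/L$, and their lower bound concerns that particular schedule. Here $L$ is known, all steps are at most $1/(2L)$, the growth is caused by averaging, and the schedule is arbitrary. We must also keep the problem $B$-dissimilar everywhere, including between the two phases.

The price of adapting to unknown parameters in stochastic convex optimization is studied in \cite{carmon}. The conflict between $\Gamma_K$ and $A_K$, examined over dyadic blocks, also underlies the lower bound in \cite{li2026}, where $A_K$ measures injected noise. Warm-up has been justified by curvature that grows with the loss \cite{liu,alimisis}. Our reason for warm-up applies to uniformly smooth functions. We are not aware of an earlier lower bound on the cost of adapting to data similarity.

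\section{Main Lower Bound Theorems}
\noindent We consider $n$ workers that minimize
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\R^d,
\]
under the same condition on the objectives as in \cite{bkm}.
\begin{assumption}\label{as}
Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.
\end{assumption}
The problem is \emph{$B$-dissimilar} if
\begin{equation}\label{eq:B}
\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\le B^2\|\nabla f(x)\|^2\quad\text{for all }x\in\R^d .
\end{equation}
This is the condition of \cite{fedprox}, in the form quoted in \cite{bkm}. The case $B=1$ means that all workers have the same gradient.

A \emph{schedule} is a deterministic sequence $\gamma$ with values in $(0,1/2]$. Step sizes are measured in units of $1/L$, so this contains the range $\gamma_k\le1/\sqrt6$ used in \cite{bkm}. In round $k$, worker $i$ computes a local model from $x^k$, using exact gradients:
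\begin{itemize}
\item in FedAvg, it takes $T\ge2$ gradient steps on $f_i$, each of size $\gamma_k/(LT)$;
\item in FedProx, it computes $\mathbf{prox}_{(\gamma_k/L)f_i}(x^k)$.
\end{itemize}
The average of the local models is $x^{k+1}$. All our results hold for either method, with constants independent of $T$.

Round $K$ is \emph{accurate} if $\|\nabla f(x^K)\|^2\le\epsilon$. Let $\F(B,M)$ be the class of problems, with any $n$, $d$ and $x^0$, that satisfy Assumption~\ref{as}, condition \eqref{eq:B}, and
\[
L\,(f(x^0)-f^{\inf})\le M\epsilon .
\]
The \emph{complexity} $N_\gamma(B,M)$ is the supremum over $\F(B,M)$ of the index of the first accurate round. It may be infinite. Replacing each $f_i$ by $t_1f_i(\cdot/t_2)$, and $(x^0,L,\epsilon)$ by $(t_2x^0,\,t_1L/t_2^2,\,t_1^2\epsilon/t_2^2)$, only rescales the iterates. Hence $N_\gamma$ does not depend on $L$ or $\epsilon$.

Throughout, $B\ge1$ and $M\ge M_0$, and we write
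\[
\Lambda=\min\{B,\sqrt{BM}\}.
\]
Thus $\Lambda=B$ once $\epsilon$ is small enough. The absolute constants $c_0=10^{-3}$, $M_0\ge1/c_0$ and $C_1\ge C_0\ge1$ are fixed in the appendices. The next three theorems hold for every schedule $\gamma$.

\begin{theorem}[Only small steps count]\label{thm:small}
There is a two-worker problem on $\R$ in $\F(B,M/2)$ on which every accurate round $K$ satisfies
\[
\Gamma_K(C_0/\Lambda)>c_0M .
\]
\end{theorem}

\begin{theorem}[Cost of the first step]\label{thm:first}
If $\Lambda\ge C_1\gamma_0^{-4}$, then there is a two-worker problem on $\R^3$ in $\F(B,M)$ on which every accurate round $K$ satisfies
\[
\Gamma_K(C_1/\Lambda)\ge c\,\gamma_0^4\,BM .
\]
This problem has $L\Delta^{\inf}\le CBM\epsilon$.
\end{theorem}

\begin{theorem}[Cost of many large steps]\label{thm:exp}
Suppose that an integer $m$ satisfies
\begin{equation}\label{eq:hyp}
\Gamma_m\Big(\frac{C_0}{\Lambda}\Big)\le c_0M,\quad A_m\ge C_1,\quad \Lambda\ge C_1\frac{\Gamma_m}{A_m}.
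\end{equation}
Then there is a two-worker problem on $\R^3$ in $\F(B,M)$ on which every accurate round $K$ satisfies
\[
\Gamma_K(C_1/\Lambda)\ge c\,BM\,\frac{A_m}{\Gamma_m}\,e^{cA_m}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:small}--\ref{app:exp}. Since $B\ge\Lambda$ and $\Gamma_K(\theta)\le K\theta$, the conclusion of Theorem~\ref{thm:exp} implies
\begin{equation}\label{eq:exp}
\Gamma_K\ge cMe^{cA_m}\quad\text{and}\quad K\ge cM\Lambda e^{cA_m}.
\end{equation}
A factor exponential in $A_K$ also arises when the recursion of \cite{bkm} is unrolled. By \eqref{eq:exp}, on $B$-dissimilar problems such a factor is incurred by the algorithms themselves.

The idea behind the constructions is as follows. If two workers hold $f+h$ and $f-h$, then a round adds to the gradient step a drift of order $\gamma_k^2$ towards points where $\|\nabla h\|$ is larger. In Theorem~\ref{thm:small}, this drift opposes descent and cancels the progress of large steps. In Theorems~\ref{thm:first} and~\ref{thm:exp}, it carries the model out of its initial valley and over a high ridge. Later steps cannot undo the crossing, and the only way down is long. Condition \eqref{eq:B} forces the workers to agree wherever $\nabla f=0$, so we tilt the crest of the ridge in a second coordinate.

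\section{Applications to Step Size Schedules}
\noindent We now apply the theorems to schedules that use different amounts of information. The proofs are in Appendices~\ref{app:tuned}--\ref{app:inf}. Exact gradients satisfy the variance assumption of \cite{bkm}, and the identity map satisfies its compressor assumption. Our lower bounds on the number of rounds therefore also apply to the stochastic and error-feedback settings studied there. Our upper bounds are for exact gradients and full precision.

\begin{table}[t]
\centering\small
\begin{tabular}{l|c|c}\hline
Schedule may depend on & Best guarantee & Prop.\\\hline
$B$ and $M$ (tuned) & $\Theta(M\Lambda)$ & \ref{prop:tuned}\\
nothing & $\widetilde\Theta(B^2M^2)$ & \ref{prop:any}\\
$K$, non-increasing & tuned $\times\,\Theta(\sqrt K)$ & \ref{prop:hor}\\
$K$ & tuned $\times\,\Theta(\log K)$ & \ref{prop:hor}\\\hline
\end{tabular}
\caption{Round complexity of FedAvg and FedProx. The second row is among schedules with polynomial complexity, and $\widetilde\Theta$ hides one logarithm in the lower bound. The last two rows give the worst slowdown over all $B$ and $M$.}
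\label{tab}
\end{table}

\subsection{Tuned Step Sizes}
\noindent We start with the benchmark.
\begin{proposition}[Tuned complexity]\label{prop:tuned}
Every schedule has $N_\gamma(B,M)\ge cM\Lambda$. The fixed step size $1/(40\Lambda)$ has $N_\gamma(B,M)\le160M\Lambda$.
\end{proposition}

\subsection{One Schedule for All Problems}
\noindent Call a schedule \emph{polynomial} if $N_\gamma(B,M)\le C_\gamma(BM)^p$ for some $p$ and all $B,M$. The following is our main result.

\begin{proposition}[Squaring of the complexity]\label{prop:any}
\leavevmode
\begin{enumerate}
\item[(a)] The schedule $\gamma_k=1/(4\sqrt{k+1})$ has $N_\gamma(B,M)\le49B^2M^2$ for all $B,M$.
\item[(b)] Every polynomial schedule has
\[
N_\gamma(B,M)\ge c_\gamma\frac{B^2M^2}{\log(BM)}\quad\text{for all }B,M .
\]
Moreover, for each $B$ there are arbitrarily large $M$ with $N_\gamma(B,M)\ge c_\gamma B^2M^2$.
\end{enumerate}
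In particular, a guarantee $\mathcal{O}(B^pM^q)$ is attainable if and only if $p\ge2$ and $q\ge2$.
\end{proposition}

Part (b) applies at $B=1$. A schedule that must cope with dissimilar workers therefore needs about $1/\epsilon^2$ rounds even on identical workers with exact gradients, where $\mathcal{O}(1/\epsilon)$ rounds would otherwise suffice. In this sense the exponent in the rate $1/\sqrt K$ cannot be improved. Part (a) attains that rate without a known horizon, without a logarithm, and without any dependence on $\Delta^{\inf}$.

We can also evaluate the two decaying schedules of \cite{bkm}.

\begin{proposition}[Diminishing and step-decay step sizes]\label{prop:poly}
In (a) and (b), let $\gamma_k=\gamma_0/(k+1)^\nu$, and let the implied constants depend on $\gamma_0$ and $\nu$.
\begin{enumerate}
\item[(a)] If $1/2<\nu<1$, then $N_\gamma(B,M)=\Theta\big((BM)^{1/(1-\nu)}\big)$.
\item[(b)] If $0<\nu<1/2$ and $M\ge B\ge C_\gamma$, then
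\[
N_\gamma(B,M)=M^{1/(1-\nu)}\exp\big(\Theta(B^{1/\nu-2})\big).
\]
\item[(c)] Fix $\gamma_0$ and $\alpha>1$, and let $B=M=\max\{M_0,2C_1/\gamma_0\}$. For all large $K$, the schedule $\gamma_k=\gamma_0/\alpha^{\lfloor k/S\rfloor}$ with $S=2K/\log_\alpha K$ has $N_\gamma(B,M)>K$.
\end{enumerate}
\end{proposition}

By (c), the worst-case error of step decay does not tend to zero at a fixed level of dissimilarity. Hence the boundedness hypothesis in \cite[Theorem 3]{bkm} cannot be replaced by \eqref{eq:B}.

\subsection{Schedules that Know the Accuracy}
\noindent Even if $M$ is known, a schedule cannot do much better than $M^2$ on identical workers without a severe penalty elsewhere.

\begin{proposition}[Exponential trade-off]\label{prop:acc}
Fix $M$.
\begin{enumerate}
\item[(a)] The schedule $\gamma_k=1/(4\sqrt{k+M^2})$ has $N_\gamma(B,M)\le25(B+M)^2$ for all $B$.
\item[(b)] If a schedule has $N_\gamma(1,M)\le N_1\le cM^2$, then for all $B\ge CN_1/M$,
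\[
N_\gamma(B,M)\ge cM\Lambda\exp(cM^2/N_1).
\]
\item[(c)] For each integer $N_1\ge160M$, some schedule has $N_\gamma(B,M)\le N_1$ for all $B\le N_1/(160M)$, and
\[
N_\gamma(B,M)\le N_1+CB^4M^2\exp(CM^2/N_1)
\]
for all $B$.
\end{enumerate}
\end{proposition}

Part (c) shows that both the threshold $N_1/M$ and the exponent $M^2/N_1$ in (b) have the right order.

\subsection{Schedules that Know the Horizon}
\noindent The fixed step size in \cite{bkm} depends on the number of rounds $K$. For $\rho\ge1$, call a schedule \emph{$\rho$-competitive at horizon $K$} if
\[
N_\gamma(B,M)\le K\quad\text{whenever}\quad M\Lambda\le K/\rho .
\]
By Proposition~\ref{prop:tuned}, and up to constants, such a schedule guarantees in $K$ rounds whatever tuning guarantees in $K/\rho$ rounds.

\begin{proposition}[Decay versus warm-up]\label{prop:hor}
For all sufficiently large horizons $K$, the following hold.
\begin{enumerate}
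\item[(a)] The fixed step size $1/\sqrt{6K}$ is $17\sqrt K$-competitive. Every non-increasing $\rho$-competitive schedule has $\rho\ge c\sqrt K$.
\item[(b)] Let $J=\lceil\log_2K\rceil$ and $S=\lfloor K/J\rfloor$. The schedule
\[
\gamma_k=\min\{1/2,\;2^{\lfloor k/S\rfloor-J}\}
\]
is $640J$-competitive. Every $\rho$-competitive schedule has $\rho\ge c\log K$.
\end{enumerate}
\end{proposition}

The schedule in (b) reaches the right step size before it uses any larger one. A decaying schedule reaches it only after larger steps have had the chance to carry the model over a ridge. As in \cite{bkm}, these guarantees concern the best iterate.

\subsection{Dependence on $\Delta^{\inf}$}
\noindent The step sizes in \cite{bkm} do not involve $\Delta^{\inf}$, but the error bounds grow linearly with it. For horizon-free schedules this is unavoidable.

\begin{proposition}[Unknown $\Delta^{\inf}$]\label{prop:inf}
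For every schedule and every $D\ge C\gamma_0^{-8}$, there is a problem satisfying Assumption~\ref{as}, with $L(f(x^0)-f^{\inf})\le M_0\epsilon$ and $L\Delta^{\inf}\le D\epsilon$, on which every accurate round $K$ satisfies
\[
\Gamma_K\ge c\gamma_0^4D\quad\text{and}\quad K\ge c\gamma_0^4D^{3/2}.
\]
\end{proposition}

The first inequality shows that the term $\Delta^{\inf}/K^{1-\nu}$ in the diminishing step size bound of \cite{bkm} is tight. For comparison with the second, FedAvg tuned to $\Delta^{\inf}$ solves these problems in $\mathcal{O}(\sqrt D)$ rounds by \cite[Theorem 2]{wang}. Not knowing this measure of similarity thus at least cubes the complexity.

\section{Conclusions}
\noindent Step sizes that ignore data similarity make FedAvg and FedProx converge, but at a price that is present even without noise. Without a horizon, the round complexity is squared, and any polynomial gain over the rate $1/\sqrt K$ causes an exponential loss on dissimilar data. With a horizon, the fixed step size of \cite{bkm} is the best non-increasing choice, while warm-up reduces the loss to a logarithm.

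Our lower bounds concern deterministic schedules and plain averaging. They do not cover step sizes chosen from the observed iterates, restarts from $x^0$, separate server step sizes, or control variates. We have also not determined the exact price at a given positive noise level.

\appendices

\section{Useful Inequalities}
\noindent Let $\beta_k=\gamma_k/L$. The \emph{query points} of worker $i$ in round $k$ are the points at which it uses $\nabla f_i$. In FedAvg they are its first $T$ local iterates, starting with $x^k$. In FedProx there is one query point, the unique solution of $z=x^k-\beta_k\nabla f_i(z)$. In both cases
\[
x^{k+1}=x^k-\beta_kG_k,
\]
where $G_k$ is the average of $\nabla f_i(z)$ over all workers $i$ and their query points $z$.

\begin{lemma}\label{lem:query}
The query points and the local model of worker $i$ lie within distance $2\beta_k\|\nabla f_i(x^k)\|$ of $x^k$.
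\end{lemma}
\begin{proof}
Within that distance, $\|\nabla f_i\|\le(1+2\gamma_k)\|\nabla f_i(x^k)\|\le2\|\nabla f_i(x^k)\|$. This proves the claim for FedAvg, by induction over the local steps. For FedProx, use $\|z-x^k\|\le\beta_k\|\nabla f_i(x^k)\|+\frac12\|z-x^k\|$.
\end{proof}

In the rest of this appendix, and in all proofs of upper bounds, we consider a problem in $\F(B,M)$ with $L=1$. We write $\Delta=M\epsilon$ and
\begin{gather*}
H_k=f(x^k)-f^{\inf},\qquad W_k=\|\nabla f(x^k)\|^2,\\
\zeta(x)=\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)\|^2\Big)^{1/2},\qquad\zeta_k=\zeta(x^k).
\end{gather*}
The function $\zeta$ is $1$-Lipschitz. The next lemma improves the direct bound $\zeta^2\le2B^2(f-f^{\inf})$ by a factor $B$.

\begin{lemma}\label{lem:self}
For all $x$, we have $\zeta(x)^2\le2B\,(f(x)-f^{\inf})$.
\end{lemma}
\begin{proof}
Within distance $t<\zeta(x)$ of $x$, condition \eqref{eq:B} gives $\|\nabla f\|\ge(\zeta(x)-t)/B>0$. The unit-speed flow $\dot z=-\nabla f(z)/\|\nabla f(z)\|$ started at $x$ therefore exists for $0\le t<\zeta(x)$. Along it, $f$ decreases by at least $\int_0^{\zeta(x)}(\zeta(x)-t)/B\,dt=\zeta(x)^2/(2B)$.
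\end{proof}

\begin{lemma}\label{lem:descent}
For every schedule,
\begin{gather}
H_{k+1}\le H_k-\frac{\gamma_k}2W_k-\frac{\gamma_k}4\|G_k\|^2+2\gamma_k^3\zeta_k^2,\label{eq:D}\\
H_{k+1}+\frac{\gamma_k}2\zeta_{k+1}^2\le H_k+\frac{\gamma_k}2(1+8\gamma_k^2)\zeta_k^2-\frac{\gamma_k}2W_k .\label{eq:U}
\end{gather}
If $\gamma_k\le1/(4B)$, then
\begin{equation}\label{eq:S}
H_{k+1}\le H_k-\gamma_kW_k/4 .
\end{equation}
If $\gamma_0\ge\dots\ge\gamma_{K-1}$, then
\begin{equation}\label{eq:mono}
H_K+\frac12\sum_{k<K}\gamma_kW_k\le2B\Delta\,e^{8A_K}.
\end{equation}
\end{lemma}
\begin{proof}
Smoothness gives
\begin{align*}
H_{k+1}\le{}&H_k-\frac{\gamma_k}2W_k-\frac{\gamma_k(1-\gamma_k)}2\|G_k\|^2\\
&+\frac{\gamma_k}2\|G_k-\nabla f(x^k)\|^2,
\end{align*}
and Lemma~\ref{lem:query} gives $\|G_k-\nabla f(x^k)\|\le2\gamma_k\zeta_k$. This proves \eqref{eq:D}. Inequality \eqref{eq:S} follows because $\zeta_k^2\le B^2W_k$.

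Next, $\zeta_{k+1}\le\zeta_k+\gamma_k\|G_k\|$. We also have
\[
\gamma_k^2\zeta_k\|G_k\|\le2\gamma_k^3\zeta_k^2+\frac{\gamma_k}8\|G_k\|^2
\quad\text{and}\quad\frac{\gamma_k^3}2\le\frac{\gamma_k}8 .
\]
Therefore
\[
\frac{\gamma_k}2\zeta_{k+1}^2\le\frac{\gamma_k}2\zeta_k^2+2\gamma_k^3\zeta_k^2+\frac{\gamma_k}4\|G_k\|^2 .
\]
Adding \eqref{eq:D} yields \eqref{eq:U}.

Inequality \eqref{eq:mono} does not involve $\gamma_K$, so we may assume $\gamma_K\le\gamma_{K-1}$. By \eqref{eq:U}, the sequence $V_k=H_k+\gamma_k\zeta_k^2/2$ then satisfies
\[
V_{k+1}\le(1+8\gamma_k^2)V_k-\gamma_kW_k/2\qquad(k<K).
\]
This is the recursion of \cite{bkm}, with a different $V_k$ and no additive term. Unroll it, and use $V_0\le(1+\gamma_0B)\Delta\le2B\Delta$ from Lemma~\ref{lem:self}.
\end{proof}

\begin{lemma}\label{lem:safe}
If $\gamma_k\le1/(40\Lambda)$ for all $k<K$ and $\Gamma_K\ge4M$, then $N_\gamma(B,M)<K$.
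\end{lemma}
\begin{proof}
If $B\le M$, then $\Lambda=B$, and \eqref{eq:S} gives $\min_{k<K}W_k\le4\Delta/\Gamma_K\le\epsilon$.

Let $B>M$ and $\theta=1/(40\sqrt{BM})$. After decreasing $K$, we may assume $4M\le\Gamma_K\le5M$, so that $\theta\Gamma_K\le1/8$. Let $Z=\max_{k<K}\zeta_k^2$ and $E=\sum_{k<K}\gamma_k\|G_k\|^2$. Summing \eqref{eq:D} gives
\[
\frac12\sum_{k<K}\gamma_kW_k+\frac E4\le\Delta+2\theta^2\Gamma_KZ .
\]
By the Cauchy--Schwarz inequality, $\zeta_k\le\zeta_0+\sqrt{\Gamma_KE}$ for $k<K$. With Lemma~\ref{lem:self}, we get
\[
Z\le4B\Delta+8\Gamma_K\Delta+16\theta^2\Gamma_K^2Z\le44B\Delta+Z/4 .
\]
Thus $Z\le59B\Delta$, and
\[
\min_{k<K}W_k\le\frac{2\Delta}{\Gamma_K}+4\theta^2Z\le\frac\epsilon2+\frac{236}{1600}\epsilon<\epsilon .\qedhere
\]
\end{proof}

\section{Problems with Two Workers}
\noindent Our hard problems have two workers with objectives $f_\pm=f\pm h$, where $f$ is bounded below and $h$ is bounded. They use $L=\ell$, where $\ell\ge10^4$ is an absolute constant fixed in Appendix~\ref{app:first}. Hence $\beta_k=\gamma_k/\ell\le10^{-4}$. We set $M_0=28\ell$. We will use three simple facts.
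\begin{itemize}
\item The left side of \eqref{eq:B} equals $\|\nabla f\|^2+\|\nabla h\|^2$. So \eqref{eq:B} holds if $B\ge2$ and $\|\nabla h\|\le(B/2)\|\nabla f\|$ everywhere.
\item We have $\Delta^{\inf}\le\sup|h|$.
\item Two such problems in $\F(B,M/2)$ can be rescaled to the same $\epsilon$ and added, worker by worker, on disjoint sets of variables. This \emph{direct sum} lies in $\F(B,M)$, and the values of $\Delta^{\inf}$ add. The algorithm runs independently on the two parts, and a round that is accurate for the sum is accurate for both.
\end{itemize}
We denote the first coordinate of $x$ by $u$, that of $x^k$ by $u_k$, and the first unit vector by $\mathbf e_1$.

\begin{lemma}[One round]\label{lem:round}
Let $u^*\in\R$ and $\varsigma\in\{-1,1\}$. Suppose that $\partial_uh=\varsigma\,(u-u^*)$ at all query points of round $k$. Then
\[
u_{k+1}-u_k=\kappa\,(u_k-u^*)-\omega F,
\]
where $\beta_k^2/4\le\kappa\le2\beta_k^2$, $\beta_k\le\omega\le2\beta_k$, and $F$ is a convex combination of the values of $\partial_uf$ at the query points.
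\end{lemma}
\begin{proof}
Exchanging the workers if necessary, assume $\varsigma=1$. Write $\beta=\beta_k$, and measure the first coordinate from $u^*$.

For FedAvg, let $\eta=\beta/T$. The first coordinates of the local iterates satisfy $z_{t+1}=(1\mp\eta)z_t-\eta F^\pm_t$, where $F_t^\pm$ is the value of $\partial_uf$ at a query point. Unrolling and averaging gives the stated identity. The weights on the $F^\pm_t$ are positive and sum to $\omega$, and
\begin{align*}
\kappa&=\tfrac12\big[(1+\eta)^T+(1-\eta)^T\big]-1,\\
\omega&=\tfrac12\big[(1+\eta)^T-(1-\eta)^T\big].
\end{align*}
By the binomial theorem and $T\ge2$, we have $\beta^2/4\le\binom T2\eta^2\le\kappa\le\cosh\beta-1$ and $\beta\le\omega\le\sinh\beta$.

For FedProx, the local models have first coordinates $(u_k-u^*-\beta F^\pm)/(1\pm\beta)$. This gives the identity with $\kappa=\beta^2/(1-\beta^2)$ and $\omega=\beta/(1-\beta^2)$.
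\end{proof}

Let $\tri$ be the $4$-periodic function with $\tri(t)=t$ on $[-1,1]$ and $\tri(t)=2-t$ on $[1,3]$. A \emph{corridor} with start $\bar u$, amplitude $a>0$ and $J$ periods is the slab $\bar u\le u\le\bar u+4aJ$. On it, define
\[
h_{\rm c}(u)=\int_{\bar u}^u a\tri\Big(\frac{t-\bar u}a\Big)dt,
\]
and set $h_{\rm c}=0$ elsewhere. Then $h_{\rm c}'$ is $1$-Lipschitz on $\R$, $|h_{\rm c}'|\le a$, and $|h_{\rm c}|\le a^2$. For $0\le j<J$, let
\[
u_j^*=\bar u+(4j+2)a,\qquad I_j=[u_j^*-a/2,\;u_j^*-a/4].
\]
Let $\phi(u)$ be the total length of $(-\infty,u]\cap\bigcup_jI_j$.

\begin{lemma}[Corridor]\label{lem:corridor}
Suppose that $f_\pm$ have $\ell$-Lipschitz gradients, and that $\nabla h=h_{\rm c}'(u)\mathbf e_1$ and $\|\nabla f\|\le g\le a$ on the corridor. Then for every $K$,
\[
\Gamma_K(32\ell g/a)\ge\frac{\ell}{2g}\big(\phi(u_K)-\phi(u_0)\big).
\]
\end{lemma}
\begin{proof}
Consider a round with $\phi(u_{k+1})>\phi(u_k)$. Then for some $j$ we have $u_k<u_j^*-a/4$ and $u_{k+1}>u_j^*-a/2$.

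Let $t=u_j^*-3a/4$, and suppose that $u_k<t$. Since $\|\nabla f_\pm\|\le2a$ on the corridor, we have $\|\nabla f_\pm(x^k)\|\le2a+\ell(t-u_k)$. Lemma~\ref{lem:query} and $2\beta_k\ell\le1$ then give $u_{k+1}\le t+4\beta_ka\le u_j^*-a/2$, a contradiction.

Hence $-3a/4\le u_k-u_j^*\le-a/4$. All query points are within $4\beta_ka\le a/4$ of $x^k$, so $\partial_uh=-(u-u_j^*)$ at each of them. Lemma~\ref{lem:round} gives
\[
0<u_{k+1}-u_k\le-\beta_k^2a/16+2\beta_kg .
\]
Thus $\phi$ increases only in rounds with $\beta_k\le32g/a$, and then by at most $2\beta_kg$. Summing over $k<K$ completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
\noindent Let $\epsilon=1/2$, $r=M/(28\ell)\ge1$, and $\Lambda'=\min\{B,\sqrt{Br}\}$. Set $C_0=64\ell\sqrt{28\ell}$, so that $64\ell/\Lambda'\le C_0/\Lambda$. Membership in $\F(B,M/2)$ requires an initial gap of at most $7r$.

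Suppose first that $\Lambda'<2$. Take $h=0$ and $u_0=0$. Let $f'=-1$ on $(-\infty,r]$ and $f'=0$ on $[r+1,\infty)$, with linear interpolation between. The initial gap is at most $r+1$. Each round moves by at most $\beta_k$, and an accurate round has $u_K>r$. Hence $\Gamma_K>\ell r>c_0M$. Since $C_0/\Lambda>1/2$, we have $\Gamma_K(C_0/\Lambda)=\Gamma_K$.

Now let $\Lambda'\ge2$. Take $h=h_{\rm c}$ for the corridor with
\[
\bar u=0,\qquad a=\Lambda'/2\ge1,\qquad J=\lceil r/(4a)\rceil+1 .
\]
Start at $u_0=3a/2$, the left end of $I_0$. Note that $u_0+r+1\le4aJ\le r+8a$. With $\delta=\Lambda'/B\le1$, let
\[
f'(u)=\begin{cases}-1,&u\le u_0+r,\\-\delta,&u_0+r+1\le u\le4aJ,\\0,&u\ge4aJ+1,\end{cases}
\]
with linear interpolation between. Then $f_\pm'$ are $2$-Lipschitz. On the corridor $|h'|\le a=B\delta/2\le(B/2)|f'|$, and elsewhere $h'=0$, so \eqref{eq:B} holds. The initial gap is at most
\[
r+2+8a\delta=r+2+4\Lambda'^2/B\le7r .
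\]

An accurate round has $u_K>u_0+r$. The intervals $I_j$ have length $a/4$ and repeat with period $4a$, starting at $u_0$. Hence $\phi(u_K)-\phi(u_0)\ge r/16$. Lemma~\ref{lem:corridor} with $g=1$ yields
\[
\Gamma_K(64\ell/\Lambda')\ge\ell r/32=M/896>c_0M .
\]
This proves the theorem. For later use, note that in both cases $\sup|h|\le Br/4$, so that $\ell\Delta^{\inf}\le BM\epsilon$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:first}}\label{app:first}
\noindent We first build a ridge problem on $\R^2$, with coordinates $x=(u,v)$. It is also used for Theorem~\ref{thm:exp}.

\subsection{The Ridge Problem}
\noindent Fix, once and for all, three smooth functions with bounded second derivatives:
\begin{itemize}
\item $b:\R\to[0,1]$, equal to $1$ on $[1,2]$ and to $0$ outside $(1/2,3)$, with $|b'|\le4$;
\item $\psi:\R\to[-3,3]$, with $\psi(v)=v$ on $[-2,2]$ and $|\psi'|\le1$;
\item $\chi:\R^2\to[0,1]$, equal to $1$ on $[-7,7]\times[-1,1]$ and to $0$ outside $(-8,8)\times(-2,2)$.
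\end{itemize}
Let $q(u,v)=u^2\chi(u,v)/2$. There is an absolute constant $C_q\ge1$ such that $\|\nabla q\|\le C_q\min\{|u|,1\}$.

The problem has three parameters: a width $w\in(0,1/8]$, a slope $s\in(0,w/300]$, and a starting point $x^0=(u_0,0)$ with $u_0\in(0,1]$. Define
\[
\mu=\frac{96C_q}B,\quad g=u_0\sqrt{\frac{2\ell\mu}M},\quad\lambda=\max\{\mu,g\},\quad\epsilon=\frac{g^2}2 .
\]
For every $u_0\in(0,1]$ we have $\lambda\le C_\lambda/\Lambda$, where $C_\lambda$ depends only on $C_q$ and $\ell$. We require
\begin{equation}\label{eq:cond}
C_\lambda/\Lambda\le sw/16,
\end{equation}
so that $\lambda\le sw/16$. Take the corridor with
\[
\bar u=9,\qquad a=g/\lambda,\qquad J=\lfloor sw/(16ag)\rfloor,
\]
and let $R=9+4aJ$ be its right end. We have $g\le a\le1$ and $ag\le\lambda$, hence $J\ge sw/(32ag)$.

Define $p$ by $p(0)=0$ and
\[
p'(u)=\begin{cases}
\mu u,&u\le1+w,\\
s,&u=1+2w,\\
-\lambda,&1+3w\le u\le8,\\
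-g,&9\le u\le R,\\
0,&u\ge R+1,
\end{cases}
\]
with linear interpolation between. The ridge problem is given by
\[
f=p(u)+\frac\mu{48}\,b(u)\psi(v),\qquad h=q(u,v)+h_{\rm c}(u).
\]
The function $p'$ is $1$-Lipschitz, and $|p'|\le s$ on $[0,\infty)$. Moreover,
\begin{equation}\label{eq:tilt}
|\partial_uf-p'|\le\mu/4,\qquad|\partial_vf|\le\mu/48,
\end{equation}
and both left sides vanish unless $1/2<u<3$. Thus the Lipschitz constants of $\nabla f_\pm$, and the suprema of $\|\nabla f_\pm\|$ over $u\ge0$, are bounded by a number that depends only on $b,\psi,\chi$. We fix $\ell\ge10^4$ to be at least twice that number.

\begin{lemma}\label{lem:member}
Under \eqref{eq:cond}, the ridge problem lies in $\F(B,M/2)$.
\end{lemma}
\begin{proof}
On $[0,\infty)$, the function $p$ first increases and then is non-increasing. Integrating $p'$ gives
\begin{align*}
p(9)&\ge sw-8\lambda\ge sw/2,\\
p(R+1)&\ge sw/2-4aJg-g/2\ge sw/4-g/2>0 .
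\end{align*}
So $p\ge0$ everywhere, and $p\ge\mu/8$ on $[1/2,3]$. The second term of $f$ is at least $-\mu/16$ there and vanishes elsewhere. Hence $f^{\inf}=0$, and
\[
\ell f(x^0)=\ell\mu u_0^2/2=(M/2)\epsilon .
\]

It remains to check \eqref{eq:B}. On $[-8,8]\times[-2,2]$ we have
\begin{align*}
\|\nabla f\|&=\mu|u|&&\text{if }u\le1/2,\\
\partial_uf&\ge\mu/4&&\text{if }1/2\le u\le1,\\
\partial_vf&=\mu/48&&\text{if }1\le u\le2,\\
\partial_uf&\le-3\mu/4&&\text{if }2\le u\le8 .
\end{align*}
In all cases $\|\nabla f\|\ge(\mu/48)\min\{|u|,1\}$. On this rectangle, therefore, $\|\nabla h\|\le(48C_q/\mu)\|\nabla f\|=(B/2)\|\nabla f\|$. On the corridor, $\|\nabla h\|\le a\le g/\mu\le(B/2)\|\nabla f\|$. Everywhere else $\nabla h=0$. Finally, $B\ge2$ because $\mu\le1$.
\end{proof}

\subsection{A Crossing Cannot Be Undone}
\noindent Suppose that $x^k=(u_k,v_k)$ lies in $Q=[0,6]\times[-1/2,1/2]$. Then $\|\nabla f_\pm(x^k)\|\le7$. By Lemma~\ref{lem:query}, the query points and $x^{k+1}$ are within $14\beta_k$ of $x^k$. In particular, $\nabla h=(u,0)$ at all query points. Since $\partial_uf\le2s$ everywhere, Lemma~\ref{lem:round} and \eqref{eq:tilt} give
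\begin{equation}\label{eq:box}
u_{k+1}-u_k\ge\frac{\beta_k^2u_k}4-4s\beta_k,\qquad|v_{k+1}-v_k|\le\frac{\mu\beta_k}{48}.
\end{equation}

\begin{lemma}\label{lem:trap}
Assume \eqref{eq:cond}, and suppose that $x^j\in[1+4w,5)\times[-1/4,1/4]$ for some $j$. Then every accurate round $K\ge j$ satisfies
\[
\Gamma_K(32\ell C_\lambda/\Lambda)\ge c\,sw\,BM/u_0^2 .
\]
\end{lemma}
\begin{proof}
We first claim that
\begin{equation}\label{eq:right}
x^k\in Q,\ u_k\ge1+4w\ \Longrightarrow\ u_{k+1}-u_k\ge\tfrac34\lambda\beta_k .
\end{equation}
If $14\beta_k\le w$, all query points have $1+3w\le u\le7$. There $\partial_uf\le-3\lambda/4$, and Lemma~\ref{lem:round} gives the claim. If $14\beta_k>w$, then \eqref{eq:box} and $w\ge300s$ give
\[
u_{k+1}-u_k\ge\beta_k(w/56-4s)\ge s\beta_k\ge\lambda\beta_k .
\]

In the situation of \eqref{eq:right}, we also have $|v_{k+1}-v_k|\le(u_{k+1}-u_k)/36$, by \eqref{eq:box}. By induction, from round $j$ up to and including the first round with $u_k\ge5$ (if there is one), $u_k$ increases, $u_k\le6$, and $|v_k|\le1/4+5/36<1/2$.

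Next, the set $\{u\ge5,\ |v|\le1/2\}$ is invariant. Indeed, let $x^k$ lie in it. By the choice of $\ell$, the query points and $x^{k+1}$ are within $1/2$ of $x^k$. At these points $\partial_vf_\pm=0$, so $v_{k+1}=v_k$. If $u_k\le6$, then $u_{k+1}\ge u_k$ by \eqref{eq:right}. Otherwise $u_{k+1}\ge11/2$.

It follows that $u_K\ge1+4w$ for all $K\ge j$. For $1+4w\le u\le R$ we have $\partial_uf\le-3g/4$, and hence $\|\nabla f\|^2>\epsilon$. An accurate round $K\ge j$ therefore has $u_K>R$, so that $\phi(u_K)-\phi(u_0)=aJ/4$. Lemma~\ref{lem:corridor} gives
\[
\Gamma_K(32\ell\lambda)\ge\frac{\ell aJ}{8g}\ge\frac{\ell sw}{256g^2}.
\]
Finally, substitute $g^2=192\,\ell C_qu_0^2/(BM)$ and use $\lambda\le C_\lambda/\Lambda$.
\end{proof}

\subsection{Crossing in One Round}
\noindent We now prove Theorem~\ref{thm:first}. Here and in Appendix~\ref{app:exp}, $C_1\ge\max\{C_0,32\ell C_\lambda\}$ is a sufficiently large absolute constant. Take
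\[
u_0=1,\qquad w=\beta_0^2/20,\qquad s=w/300 .
\]
Then $sw$ is an absolute constant times $\gamma_0^4$, so $\Lambda\ge C_1\gamma_0^{-4}$ implies \eqref{eq:cond}. By \eqref{eq:box},
\[
u_1\ge1+5w-4s\beta_0\ge1+4w .
\]
Also $\|x^1-x^0\|\le14\beta_0$. Hence Lemma~\ref{lem:trap} applies with $j=1$, and gives the stated bound for all accurate rounds $K\ge1$.

To exclude $K=0$, form the direct sum with the problem of Theorem~\ref{thm:small}, for which round $0$ is not accurate. The ridge problem has $\sup|h|\le C$, so $\ell\Delta^{\inf}/\epsilon\le C/g^2\le CBM$. The same bound for the other summand was noted in Appendix~\ref{app:small}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exp}}\label{app:exp}
\noindent We let the iterates grow on a quadratic, and place the ridge where they will cross it quickly. Write
\[
\hat\Gamma=\sum_{k<m}\beta_k=\frac{\Gamma_m}\ell,\qquad\hat A=\sum_{k<m}\beta_k^2=\frac{A_m}{\ell^2},
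\]
and set
\[
P=\lfloor\hat A/3200\rfloor,\qquad w=1/8,\qquad s=P/(32\hat\Gamma).
\]
For large $C_1$, the second condition in \eqref{eq:hyp} gives $P\ge1$, and hence $P\ge\hat A/6400$. So $s\ge cA_m/\Gamma_m$, and the third condition gives \eqref{eq:cond}. Also $s\le\hat A/\hat\Gamma\le10^{-4}\le w/300$. From \eqref{eq:cond} we get $\mu\le s/128$, and hence $\mu\hat\Gamma\le\hat A/128$. It remains to choose $u_0$.

\emph{Step 1: growth.} Let $\xi_k$ be the iterates on the scalar objectives $(\mu\pm1)u^2/2$, with $L=\ell$ and $\xi_0=1$. Lemmas~\ref{lem:query} and~\ref{lem:round} do not use lower boundedness, so they apply here. If $\xi_k>0$, the query points lie in $[0,2\xi_k]$, and
\[
1+\beta_k^2/4-4\mu\beta_k\le\xi_{k+1}/\xi_k\le1+2\beta_k^2 .
\]
The left side is at least $(1+\beta_k^2/4)(1-4\mu\beta_k)$. So all $\xi_k$ are positive, and
\begin{equation}\label{eq:log}
\beta_k^2/8-8\mu\beta_k\le\log(\xi_{k+1}/\xi_k)\le2\beta_k^2 .
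\end{equation}
In particular, $\log\xi_m\ge\hat A/16\ge200P$.

\emph{Step 2: a fast window.} Let $t_i$ be the first $k$ with $\log\xi_k\ge100i$. Then $t_{2P}\le m$. The $P$ windows $[t_i,t_{i+1})$ with $P\le i<2P$ are disjoint. Hence one of them, which we denote by $[t,t')$, satisfies
\begin{equation}\label{eq:window}
\sum_{t\le k<t'}\beta_k\le\frac{\hat\Gamma}P=\frac1{32s},\qquad\sum_{t\le k<t'}\beta_k^2\ge49 .
\end{equation}
The second inequality holds for every window, by the upper bound in \eqref{eq:log}, because $\log\xi_k$ rises by at least $99$ across it. By the definition of $t$, we also have $\xi_t\ge e^{100P}$ and $\xi_k\le\xi_t$ for $k\le t$.

\emph{Step 3: the crossing.} Run the algorithm on the ridge problem with $u_0=1/(4\xi_t)$. On $[0,1/2]\times\{0\}$ we have $\nabla f_\pm=((\mu\pm1)u,0)$. For $k\le t$, the quadratic iterates $u_0\xi_k\le1/4$ and their query points stay in this segment. Therefore $x^k=(u_0\xi_k,0)$ for $k\le t$, and $x^t=(1/4,0)$.

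Let $t\le k\le t'$, and suppose that $u_l<3/2$ for all $t\le l<k$. By induction, \eqref{eq:box} and \eqref{eq:window} give $|v_k|\le1/4$ and
\begin{align*}
u_k&\ge\frac14+\frac1{32}\sum_{t\le l<k}\beta_l^2-4s\sum_{t\le l<k}\beta_l\\
&\ge\frac18+\frac1{32}\sum_{t\le l<k}\beta_l^2 .
\end{align*}
At $k=t'$ the right side exceeds $3/2$. So there is a first round $j\in(t,t']$ with $u_j\ge3/2=1+4w$. It satisfies $j\le m$, $u_j<5$ and $|v_j|\le1/4$.

\emph{Step 4: conclusion.} We have $1/u_0^2\ge e^{200P}\ge e^{\hat A/32}$. By Lemma~\ref{lem:trap}, every accurate round $K\ge m$ of the ridge problem satisfies
\[
\Gamma_K(C_1/\Lambda)\ge c\,BM\,(A_m/\Gamma_m)\,e^{cA_m}.
\]
Form the direct sum with the problem of Theorem~\ref{thm:small}. By the first condition in \eqref{eq:hyp}, that problem has no accurate round $K\le m$. This completes the proof.\hfill$\square$

\section{Proof of Proposition~\ref{prop:tuned}}\label{app:tuned}
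\noindent From now on, $N$ stands for $N_\gamma(B,M)$. If $N$ is finite, the conclusions of Theorems~\ref{thm:small}--\ref{thm:exp} hold with $K=N$, because $\Gamma_K(\theta)$ is non-decreasing in $K$. If $N$ is infinite, every lower bound on $N$ is trivial.

Theorem~\ref{thm:small} gives $NC_0/\Lambda>c_0M$. The upper bound is Lemma~\ref{lem:safe} with $K=\lceil160M\Lambda\rceil$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:any}}
\noindent(a) More generally, let $\gamma_k=1/(4\sqrt{k+k_0})$ with $k_0\ge1$. With $t=k+1+k_0$,
\[
1+8\gamma_{k+1}^2=1+\frac1{2t}\le\Big(1-\frac1t\Big)^{-1/2}=\frac{\gamma_k}{\gamma_{k+1}} .
\]
By \eqref{eq:U}, the sequence $U_k=H_k+\gamma_k(1+8\gamma_k^2)\zeta_k^2/2$ therefore satisfies $U_{k+1}\le U_k-\gamma_kW_k/2$. Lemma~\ref{lem:self} gives $U_0\le\Delta(1+3B/(8\sqrt{k_0}))$.

If no round before $K$ is accurate, then $\epsilon\Gamma_K\le2U_0$. Since $\Gamma_K\ge(\sqrt{K+k_0}-\sqrt{k_0})/2$, we conclude that
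\begin{equation}\label{eq:k0}
\sqrt{N+k_0}\le\sqrt{k_0}+4M+\frac{3BM}{2\sqrt{k_0}} .
\end{equation}
For $k_0=1$, the right side is at most $7BM$.

(b) We first show that, for every schedule with $N$ finite,
\begin{equation}\label{eq:BM}
\Gamma_N\ge c_\gamma BM .
\end{equation}
If $\Lambda\ge C_1\gamma_0^{-4}$, this is Theorem~\ref{thm:first}. Otherwise $B\le\Lambda^2\le C_\gamma$, and it follows from Theorem~\ref{thm:small}.

Next, we show that every polynomial schedule satisfies
\begin{equation}\label{eq:Alog}
A_m\le C_\gamma\log(m+1)\quad\text{for all }m\ge1 .
\end{equation}
We may assume $A_m\ge C_1$. Then \eqref{eq:hyp} holds for $B=M=\max\{M_0,m/c_0\}$, because $\Gamma_m\le m$. By \eqref{eq:exp}, $ce^{cA_m}\le N\le C_\gamma M^{2p}$, which gives \eqref{eq:Alog}.

For arbitrary $B$ and $M$, combine \eqref{eq:BM}, \eqref{eq:Alog} and the polynomial bound on $N$:
\[
c_\gamma B^2M^2\le\Gamma_N^2\le NA_N\le C_\gamma N\log(BM).
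\]
This is the first claim.

For the second claim, let $a_0=A_1$ and $a_i=A_{2^i}-A_{2^{i-1}}$ for $i\ge1$. The Cauchy--Schwarz inequality gives $\Gamma_{2^j}\le\sum_{i\le j}2^{i/2}\sqrt{a_i}$. Hence, for every $J$,
\begin{align*}
\sum_{j=0}^J2^{-j/2}\Gamma_{2^j}&\le4\sum_{i=0}^J\sqrt{a_i}\\
&\le4\sqrt{(J+1)A_{2^J}}\le C_\gamma(J+1).
\end{align*}
So $\Gamma_K\le2C_\gamma\sqrt K$ for infinitely many $K$. Given $B$ and a large such $K$, choose $M$ so that the right side of \eqref{eq:BM} equals $3C_\gamma\sqrt K$. Then $N>K$, and $K$ is a constant multiple of $B^2M^2$, with a constant that depends only on $\gamma$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:poly}}
\noindent In (a) and (b) we have $\Gamma_K=\Theta(K^{1-\nu})$, so it suffices to estimate $\Gamma_N$.

(a) Here $\sup_KA_K<\infty$, so \eqref{eq:mono} gives $\Gamma_N\le C_\gamma BM$. The matching lower bound is \eqref{eq:BM}.

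(b) For the upper bound, let $m$ be the number of steps larger than $1/(4B)$. Then $m\le C_\gamma B^{1/\nu}$ and $A_m\le C_\gamma B^{1/\nu-2}$. Apply \eqref{eq:mono} up to round $m$, and \eqref{eq:S} afterwards. This gives
\[
\Gamma_N\le\Gamma_m+8BMe^{8A_m}\le M\exp(C_\gamma B^{1/\nu-2}).
\]

For the lower bound, note that $\Lambda=B$, and let $m$ now be the number of steps larger than $C_1/B$. Then $\Gamma_m(C_0/\Lambda)=0$ and $A_m\ge C_1\Gamma_m/B$. For large $B$ we also have $m\ge c_\gamma B^{1/\nu}$, and so
\[
A_m\ge m/B^2\ge c_\gamma B^{1/\nu-2}\ge C_1 .
\]
Thus \eqref{eq:hyp} holds, and \eqref{eq:exp} gives $\Gamma_N\ge cM\exp(c_\gamma B^{1/\nu-2})$. Constant factors are absorbed into the exponent when $B$ is large.

(c) Let $m=\lfloor S\rfloor$. The first $m$ steps equal $\gamma_0>C_1/\Lambda$, and $A_m=\gamma_0^2m$. So \eqref{eq:hyp} holds for large $K$, and \eqref{eq:exp} gives $N\ge c\exp(c\gamma_0^2m)$. This exceeds $K$ for large $K$.\hfill$\square$

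\section{Proof of Proposition~\ref{prop:acc}}
\noindent(a) Take $k_0=M^2$ in \eqref{eq:k0}.

(b) Let $m$ be the largest integer with $\Gamma_m\le c_0M$. By Theorem~\ref{thm:small} with $B=1$, it exists and $m<N_1$. Also $\Gamma_m\ge c_0M-1/2\ge c_0M/2$. Since $A_m\ge\Gamma_m^2/m$,
\[
A_m\ge\frac{c_0^2M^2}{4N_1},\qquad\frac{\Gamma_m}{A_m}\le\frac{2N_1}{c_0M}.
\]
Recall that $\Lambda\ge\min\{B,M\}$. Hence \eqref{eq:hyp} holds if $N_1\le cM^2$ and $B\ge CN_1/M$, for suitable $c$ and $C$. The claim follows from \eqref{eq:exp}.

(c) Use the step size $4M/N_1$ for $N_1$ rounds, followed by the schedule of Proposition~\ref{prop:any}(a). The first claim is Lemma~\ref{lem:safe}. For general $B$, inequality \eqref{eq:mono} gives $H_{N_1}\le M'\epsilon$ with $M'=2BM\exp(128M^2/N_1)$. By Proposition~\ref{prop:any}(a), at most $49B^2M'^2$ further rounds are needed.\hfill$\square$

\section{Proof of Proposition~\ref{prop:hor}}
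\noindent(a) If $M\Lambda\le\sqrt K/17$, then both $M$ and $\Lambda$ are at most $\sqrt K/17$. The step size $1/\sqrt{6K}$ is then at most $1/(40\Lambda)$, and $\Gamma_K\ge4M$. So Lemma~\ref{lem:safe} applies.

For the lower bound, note that a $\rho$-competitive schedule is also competitive for every larger $\rho$. Suppose, then, that a non-increasing schedule is $\delta\sqrt K$-competitive, where $\delta$ is a small absolute constant. Let $\theta=c_0/(2\delta\sqrt K)$. Theorem~\ref{thm:small} with $B=1$ and $M=\sqrt K/\delta$ gives $\Gamma_K>2K\theta$.

Let $m$ be the number of indices $k<K$ with $\gamma_k\ge\theta$. By monotonicity, these are the first $m$ indices. Then $\Gamma_m\ge K\theta$, and
\[
A_m\ge\theta\Gamma_m\ge K\theta^2=c_0^2/(4\delta^2).
\]

Now take $M=M_0$ and $B=K/(\delta^2M_0^3)$, which is at least $M_0$ for small $\delta$. Then
\[
\Lambda=\sqrt{BM}=\frac{\sqrt K}{\delta M_0},\qquad\Lambda\theta=\frac{c_0}{2\delta^2M_0}.
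\]
Since $M\Lambda=\sqrt K/\delta$, competitiveness gives $N\le K$. For small $\delta$ we have $A_m\ge C_1$ and $\Lambda\theta>C_1$. Thus $\Gamma_m(C_0/\Lambda)=0$, and \eqref{eq:hyp} holds. Theorem~\ref{thm:exp} yields $KC_1/\Lambda\ge c\Lambda^2\theta$, that is, $K\ge cK/\delta^4$. This is false for small $\delta$.

(b) The schedule has $J$ stages of length $S\ge K/(2J)$ within the first $K$ rounds. Its step size doubles from $2^{-J}\le1/K$ up to $1/2$. Let $M\Lambda\le K/(640J)$. Then $1/K\le1/(40\Lambda)\le1/2$, so some stage has its step size in $(1/(80\Lambda),1/(40\Lambda)]$. All earlier steps are smaller, and the steps of this stage sum to at least $K/(160J\Lambda)\ge4M$. Lemma~\ref{lem:safe} applies at the end of this stage.

For the lower bound, we may assume $\rho\le K^{1/4}$. For each integer $j$ with $1\le2^j\le K^{1/3}$, take $B=2^j$ and $M=K/(\rho2^j)$. For large $K$ we have $M\ge\max\{B,M_0\}$, so $\Lambda=B$ and $N\le K$. Theorem~\ref{thm:small} gives
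\[
2^j\,\Gamma_K(C_02^{-j})>c_0K/\rho .
\]
Summing over these $j$, we obtain
\[
\frac{c_0K\log_2K}{3\rho}\le\sum_{k<K}\gamma_k\sum_{j\ge0:\,2^j\le C_0/\gamma_k}2^j\le2C_0K .
\]
Hence $\rho\ge c\log K$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:inf}}\label{app:inf}
\noindent Let $C'$ be the constant in the bound on $\Delta^{\inf}$ in Theorem~\ref{thm:first}. Take $M=M_0$ and $B=D/(C'M_0)$. If $D\ge C\gamma_0^{-8}$ with $C$ large, then $B\ge M_0$ and $\Lambda=\sqrt{D/C'}\ge C_1\gamma_0^{-4}$. The problem of Theorem~\ref{thm:first} has $L\Delta^{\inf}\le D\epsilon$, and its accurate rounds satisfy $\Gamma_K(C_1/\Lambda)\ge c\gamma_0^4D$. Both claims follow, because $\Gamma_K(C_1/\Lambda)\le\min\{\Gamma_K,\,KC_1/\Lambda\}$.\hfill$\square$

\end{document}
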